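# The Condition Number Is the Threshold for Boosting Smooth, Strongly Convex Losses with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online boosting of randomized weak learners for losses with memory $H$. Suppose the losses are $\alpha$-strongly convex and $\beta$-smooth, $\kappa=\beta/\alpha$, and the weak learner has regret $R(T)$ on quadratic losses. Agarwal, Brukhim, Hazan and Lu bound the regret of $N$ weak learners by $R(T)+O((1-1/\kappa)^NT)$. We remove the term linear in $T$, using a number of weak-learner calls per round that does not depend on $T$.

If the weak guarantee holds against adaptive adversaries, $\lceil2\kappa\rceil$ copies give expected regret $R(T)$. If it holds only on sequences fixed in advance, then on such sequences $O(\kappa\log 2H)$ calls per round, made to $O(\kappa\log T)$ stored copies, give $2R(T)+O(H^2)$. On these sequences, for fixed $H$, $\lceil\kappa\rceil$ calls already give sublinear regret whenever $R$ is sublinear. This threshold is exact: every black-box booster with fewer than $\kappa$ calls per round has linear regret on some two-dimensional instance.

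## 1 Introduction

A booster pays for each weak learner it consults, in every round. In a dynamical system this cost recurs for as long as the system runs, so it matters whether the ensemble has to grow with the horizon.

Agarwal, Brukhim, Hazan and Lu [1] extended online gradient boosting [5] to losses that depend on the last $H$ predictions. They proved two bounds for $N$ weak learners of regret $R(T)$.

- With weak learners for linear losses, the regret against $\operatorname{conv}(\mathcal F)$ is at most $R(T)+2\beta D^2HT/N$ [1, Theorem 3.3].
- With weak learners for quadratic losses, and strongly convex true losses, the regret against $\mathcal F$ is at most $R(T)+O((1-1/\kappa)^NT)$ [1, Theorem 3.6].

For fixed $N$ and $\kappa>1$, both bounds are linear in $T$. The second reaches $O(R(T))$ at $N\approx\kappa\ln(T/R(T))$.

The dependence on $N$ is a question about randomized weak learners. If the weak guarantee holds on every sample path, one copy suffices: give it the tangent loss at its own prediction, as observed for linear losses in [5]. A guarantee in expectation does not cover a loss that depends on the current prediction. The proofs in [1] remain valid in expectation, and we work in that model.

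We show that for strongly convex losses the number of calls need not grow. The curvature of the quadratic losses charges the weak learners for disagreeing with each other. Once $N$ reaches the order of $\kappa$, this charge covers the whole error of averaging $N$ predictions.

### 1.1 Our contributions

An *adaptive* weak learner keeps its guarantee when the losses depend on its past predictions. An *oblivious* one needs the sequence to be fixed in advance. In the table all weak learners are for quadratic losses, and $O(\cdot)$ in the last column hides loss parameters.

| Result | Weak learner | Calls per round | Expected regret against $\mathcal F$ |
|---|---|---|---|
| [1, Theorem 3.6] | oblivious | $N$ | $R(T)+O((1-1/\kappa)^NT)$ |
| Theorem 3.2 | adaptive | $\lceil2\kappa\rceil$ | $R(T)$ |
| Corollary 3.6 | oblivious | $O(\kappa\log2H)$ | $2R(T)+O(H^2)$ |
| Corollary 3.6 | oblivious | $\lceil\kappa\rceil$ | $O_H(T^{2/3}(1+R(T))^{1/3})$ |
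| Theorem 3.7 ($H=1$) | adaptive, $R=O(\log T)$ | fewer than $\kappa$ | $\Omega(T)$ |

Our first algorithm has the same interface as those of [1]. It keeps $N$ copies, and each predicts and is updated once per round. It also applies to adaptive weak learners for linear losses. There, for strongly convex losses and $N\ge2\kappa$, it replaces $D^2T$ in [1, Theorem 3.3] by a quantity that vanishes for comparators with values on the boundary of a ball containing all predictions.

Our second algorithm handles oblivious weak learners. It saves calls, which is the resource counted in [5], and does not save stored copies. It needs neither a weak learner with memory nor strong convexity of the individual losses. Strong convexity of their sum is enough.

### 1.2 Applications

In linear control with long memory, the loss of a round is not strongly convex in the last $H$ controls, so [1, Theorem 3.6] does not apply. The total loss is strongly convex whenever the control cost is. Section 4 uses this to control stable linear systems with a number of calls per round independent of $T$, and expected regret $O(1+R(T)\log T)$.

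### 1.3 Related work

**Boosting.** The closest works are [1] and [5]. The latter proves an $\Omega(T/N)$ lower bound against $\operatorname{conv}(\mathcal F)$ by turning each round into an estimation problem with $N$ samples. Our lower bound builds on that idea. Boosting under multiplicative edge assumptions is studied in [11, 13]. Noarov and Roth [15] boost probabilistic forecasts with a single online linear oracle. Garber and Wolf [8] study Frank–Wolfe with a nearest extreme point oracle, an offline analogue of a quadratic weak learner.

**Aggregation.** Training a component against the current fit of all the others is the idea of backfitting [6]. Penalizing a mixture by its variance is Q-aggregation [7], and an online regret–variance trade-off appears in [12]. We sparsify mixtures by Maurey's sampling argument [16]. We divide effort geometrically among levels, as in multilevel Monte Carlo [9].

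**Memory and control.** Learning with memory is studied in [3, 14] and applied to control in [2]. We use two standard devices: one sampled update per block [4], and interleaved copies to absorb delay [17]. Xu [18] obtains fast rates in control from the variance of a mixture of policies, given direct access to the policies.

## 2 Setting and definitions

**Online regression with memory.** Let $T\ge2$ and $H\le T$. Predictions lie in a convex set $\mathcal Y\subset\mathbb R^d$ of Euclidean diameter $D$, and $\mathcal F$ is a class of maps $\mathcal X\to\mathcal Y$. In round $t$ the player sees $x_t$ and predicts $y_t$. It then observes a differentiable loss $\ell_t:\mathcal Y^H\to\mathbb R$ and pays $\ell_t(\mathbf y_t)$, where $\mathbf y_t=(y_t,\dots,y_{t-H+1})$.

Bold letters denote such windows for every sequence, including $f_t=f(x_t)$. Entries with index $t\le0$ equal a fixed point $y^\circ\in\mathcal Y$. The regret against a fixed $f$ is

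$$\operatorname{Reg}(f)=\mathbb E\sum_{t=1}^T\big[\ell_t(\mathbf y_t)-\ell_t(\mathbf f_t)\big].$$

**Weak learners.** Let $\mathcal Q_\gamma$ consist of the losses

$$q(\mathbf u)=g\cdot(\mathbf u-\mathbf z)+\tfrac\gamma2\|\mathbf u-\mathbf z\|^2,$$

where $\mathbf z\in\mathcal Y^H$ and each of the $H$ blocks of $g$ has norm at most $G$. A weak learner for a family of losses is a randomized algorithm, with predictions $a_t\in\mathcal Y$, such that

$$\mathbb E\sum_{t=1}^n\big[q_t(\mathbf a_t)-q_t(\mathbf f_t)\big]\le R(n)\qquad\text{for all }n\text{ and all }f\in\mathcal F.\tag{2.1}$$

Here $R$ is nonnegative and nondecreasing. The learner is:

- *oblivious* if (2.1) holds for every sequence $(x_t,q_t)$ fixed in advance;
- *adaptive* if it also holds when $(x_t,q_t)$ depends on $a_1,\dots,a_{t-1}$ and on independent randomness;
- *memoryless* if its losses have $H=1$.

**Online boosting.** A black-box booster knows the parameters and sees the examples and losses. It reaches $\mathcal F$ only through copies of the weak learner, which have independent private randomness. A *call* presents one of the examples seen so far to one copy and returns a prediction. The booster then either updates that copy with a loss or leaves its state as it was.

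## 3 Main results

### 3.1 Boosting Adaptive Weak Learners

**Assumption 3.1.** For some $0\le\alpha\le\beta$, every $\ell_t$ satisfies

$$\tfrac\alpha2\|\mathbf u-\mathbf z\|^2\le\ell_t(\mathbf u)-\ell_t(\mathbf z)-\nabla\ell_t(\mathbf z)\cdot(\mathbf u-\mathbf z)\le\tfrac\beta2\|\mathbf u-\mathbf z\|^2$$

on $\mathcal Y^H$. Each block of $\nabla\ell_t$ has norm at most $G$.

> **Algorithm 1: Leave-one-out boosting**
>
> **Input:** $N\ge2$ copies of the weak learner and a curvature $\gamma\in[0,\alpha]$. In round $t$:
>
> 1. Obtain the predictions $a_t^1,\dots,a_t^N$ on $x_t$ and play $y_t=\frac1N\sum_ia_t^i$.
> 2. For each $i$, set $z_t^i=\frac1{N-1}\sum_{j\ne i}a_t^j$.
> 3. Observe $\ell_t$ and pass to copy $i$ the loss
> $$q_t^i(\mathbf u)=\nabla\ell_t(\mathbf z_t^i)\cdot(\mathbf u-\mathbf z_t^i)+\tfrac\gamma2\|\mathbf u-\mathbf z_t^i\|^2.$$
> A learner for linear losses receives $\mathbf u\mapsto(\nabla\ell_t(\mathbf z_t^i)-\gamma\mathbf z_t^i)\cdot\mathbf u$ instead.

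**Theorem 3.2.** Let Assumption 3.1 hold and let the weak learner be adaptive. The examples and losses may depend on the booster's past predictions. Let $\pi$ be a finitely supported distribution on $\mathcal F$ with mean $\bar f$, and put $E_N=(\beta/N-\gamma/2)_+HD^2T$.

(a) If the weak learner is for $\mathcal Q_\gamma$, then

$$\operatorname{Reg}(\bar f)\le R(T)+E_N+\frac{\gamma H}2\,\mathbb E\sum_{t=1}^T\mathbb E_{f\sim\pi}\|f(x_t)-\bar f(x_t)\|^2.$$

In particular, if $\gamma=\alpha>0$ and $N\ge2\beta/\alpha$, then $\operatorname{Reg}(f)\le R(T)$ for every $f\in\mathcal F$.

(b) Suppose $\mathcal Y$ lies in the ball of radius $\varrho$ about the origin. If the weak learner is for linear losses with blocks of norm at most $G+\gamma\varrho$, then

$$\operatorname{Reg}(\bar f)\le R(T)+E_N+\frac{\gamma H}2\,\mathbb E\sum_{t=1}^T\big(\varrho^2-\|\bar f(x_t)\|^2\big).$$

In particular, if $\alpha>0$ and $N\ge2\beta/\alpha$, the choice $\gamma=2\beta/N$ gives $E_N=0$ and coefficient $\beta H/N$ on the last sum.

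*Proof.* Fix a round and drop its index. The points $\mathbf z^i$ have average $\mathbf y$, and $\mathbf a^i-\mathbf z^i=N(\mathbf y-\mathbf z^i)$. Put $U=\frac1N\sum_i\|\mathbf y-\mathbf z^i\|^2$, so that $N^2U\le HD^2$.

Smoothness at $\mathbf z^i$ gives

$$q^i(\mathbf a^i)\ge N\big(\ell(\mathbf y)-\ell(\mathbf z^i)\big)+\frac{\gamma N^2-\beta N}2\|\mathbf y-\mathbf z^i\|^2.$$

Since $\gamma\le\alpha$, we have $q^i(\bar{\mathbf f})\le\ell(\bar{\mathbf f})-\ell(\mathbf z^i)$. Smoothness at $\mathbf y$ gives $\frac1N\sum_i\ell(\mathbf z^i)\le\ell(\mathbf y)+\frac\beta2U$. Combining the three inequalities,

$$\begin{aligned}
\frac1N\sum_i\big[q^i(\mathbf a^i)-q^i(\bar{\mathbf f})\big]
&\ge N\ell(\mathbf y)-\frac{N-1}N\sum_i\ell(\mathbf z^i)-\ell(\bar{\mathbf f})+\frac{\gamma N^2-\beta N}2U\\
&\ge\ell(\mathbf y)-\ell(\bar{\mathbf f})+\frac{\gamma N^2-(2N-1)\beta}2U\\
&\ge\ell(\mathbf y)-\ell(\bar{\mathbf f})-E_N/T.
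\end{aligned}\tag{3.1}$$

The pair $(x_t,q_t^i)$ is determined by $a_1^i,\dots,a_{t-1}^i$ and the randomness of the environment and the other copies. Hence (2.1) applies to each copy.

For (a), use the identity

$$q^i(\bar{\mathbf f})=\mathbb E_\pi q^i(\mathbf f)-\tfrac\gamma2\mathbb E_\pi\|\mathbf f-\bar{\mathbf f}\|^2.$$

Sum (3.1) over $t$ and apply (2.1). Each round belongs to at most $H$ windows, which gives the claim.

For (b), $q^i(\mathbf u)$ equals the linear loss passed to copy $i$, plus $\frac\gamma2\|\mathbf u\|^2$, plus a constant. For linear losses, (2.1) extends to $\bar f$. The remaining terms satisfy $\|a_t^i\|^2-\|\bar f(x_t)\|^2\le\varrho^2-\|\bar f(x_t)\|^2$, and we sum as before. ∎

### 3.2 Boosting Oblivious Weak Learners

In Algorithm 1, the past predictions of a copy affect its future losses through the other copies. An oblivious guarantee does not permit this. We therefore order the learners, as in [1], and train each one using only earlier ones. The resulting chain has length of order $\log T$, but we only ever evaluate short pieces of it.

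In this subsection the sequence $(x_t,\ell_t)$ is fixed in advance. Write $L(y)=\sum_t\ell_t(\mathbf y_t)$ for $y\in\mathcal Y^T$. The partial gradient $\nabla_sL(y)$ involves only $\ell_s,\dots,\ell_{s+H-1}$ and the $y_u$ with $|u-s|<H$.

**Assumption 3.3.** Let $0<\alpha\le\beta\le\bar\beta$.

- The function $L$ is $\alpha$-strongly convex and $\bar\beta$-smooth on $\mathcal Y^T$.
- As a function of any single $y_s$, it is $\beta$-smooth, and $\|\nabla_sL\|\le G$.
- The weak learner is a memoryless oblivious learner for $\mathcal Q_\alpha$.

Put $\kappa=\beta/\alpha$ and $\bar\kappa=\bar\beta/\alpha$. The algorithm takes a number $N\ge1$ of prediction calls, a number $K\ge1$ of training calls, a margin $\delta\in(0,\alpha]$, and an integer block length $B\ge\max\{H,4Hm/K\}$, where

$$\eta=\frac{\delta}{2\bar\beta},\qquad m=\Big\lceil\frac{5\bar\beta}{\delta}\Big\rceil,\qquad J=\lceil\log_4T\rceil.$$

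There is a *stage* $(l,j)$ for each *level* $l\in[J]$ and each $j\in[m]$. An extra stage $0$ always predicts $y^\circ$. Let $e_i$ be the point mass at stage $i$. Define distributions on stages by $\mu_0=e_0$ and

$$\mu_{l,0}=\mu_{l-1},\qquad\mu_{l,j}=(1-\eta)\mu_{l,j-1}+\eta e_{(l,j)},\qquad\mu_l=\mu_{l,m}.$$

Finally, let

$$\omega_l=\frac{4^l}{\sum_{k=1}^J4^k},\qquad\nu=\sum_{l=1}^J\omega_l\mu_l,\qquad p_l=2^{l-J-1}.$$

Divide time into blocks of length $B$. Each stage $(l,j)$ has four copies of the weak learner, and block $b$ uses copy $b\bmod4$. Let $a_t^i$ be the prediction on $x_t$ of the relevant copy of stage $i$, in the state it has during the block of $t$. It is obtained by a call without update when first needed, and is then cached.

> **Algorithm 2: Sampled boosting**
>
> **Prediction.** In round $t$, draw $N$ stages independently from $\nu$. Play the average of their predictions $a_t^i$.
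>
> **Job $b$.** Draw one of the $B$ rounds of block $b$ uniformly and call it $s$. Independently draw level $l$ with probability $p_l$. Do nothing if no level is drawn or $s>T$. Otherwise perform steps 1 and 2 for all $u\in[T]$ with $|u-s|<H$, and then step 3.
>
> 1. Let $z_u^{l,0}$ be the average of $a_u^i$ over $m$ fresh independent draws $i\sim\mu_{l-1}$.
> 2. For $j\in[m]$, let $z_u^{l,j}=(1-\eta)z_u^{l,j-1}+\eta a_u^{l,j}$.
> 3. For $j\in[m]$, update copy $b\bmod4$ of stage $(l,j)$ on $x_s$ with the loss
> $$q_s^{l,j}(a)=\nabla_sL(z^{l,j-1})\cdot(a-z_s^{l,j-1})+\tfrac\alpha2\|a-z_s^{l,j-1}\|^2.$$
>
> **Schedule.** During block $b+2$, perform steps 1–2 of job $b$ and then step 3 of job $b-1$, at the rate of $K$ calls per round.

**Theorem 3.4.** Under Assumption 3.3, Algorithm 2 stores $4mJ$ copies and makes at most $N+K$ calls in every round. For every $f\in\mathcal F$,

$$\operatorname{Reg}(f)\le32B\,R\Big(\Big\lceil\frac T{4B}\Big\rceil\Big)+GD+\frac12\Big(\frac\beta N+\delta-\alpha\Big)_+D^2T.$$

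The proof is in Appendix A.1. The last term vanishes when $N\ge\beta/(\alpha-\delta)$.

**Corollary 3.5.** Under Assumption 3.3, each of the following is achievable against every $f\in\mathcal F$.

(i) Regret $32H\,R(\lceil T/(4H)\rceil)+GD$, with $O(\bar\kappa)$ calls per round.

(ii) Regret $O(H\kappa\bar\kappa\,R(T))+GD$, with $\lceil\kappa\rceil+2$ calls per round.

(iii) Regret $O(T^{2/3}(1+R(T))^{1/3})$, with $\lceil\kappa\rceil$ calls per round. Here the constant depends on $H,\alpha,\bar\beta,G,D$.

*Proof.* For (i), take $N=\lceil2\kappa\rceil$, $\delta=\alpha/2$, $K=4m$ and $B=H$. For (ii), take $N=\lceil\kappa\rceil+1$, $\delta=\alpha/N$, $K=1$ and $B=4Hm$.

For (iii), let $\epsilon=(1+R(T))/T$. Regret never exceeds $GDT$, so we may assume that $\epsilon$ is below a suitable constant. Take $N=\lceil\kappa\rceil$, $K=1$, $\delta=\alpha\epsilon^{1/3}$ and $B=\lceil\epsilon^{-2/3}\rceil\ge4Hm$.

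Training takes at most $4Hm$ calls per block (Appendix A.1). In the first $4Hm$ rounds of each block, play $y^\circ$ and make no prediction calls. Every round now has at most $N$ calls, and the regret increases by at most $4HmGD\lceil T/B\rceil$. This increase and each term of Theorem 3.4 are $O(T\epsilon^{1/3})$. ∎

The next corollary, proved in Appendix A.2, returns to the setting of [1, Theorem 3.6], where the weak learner has memory.

**Corollary 3.6.** Let Assumption 3.1 hold with $\alpha>0$, on a sequence fixed in advance. Let the weak learner be an oblivious learner for $\mathcal Q_\alpha$ with memory $H$. Then $O(\kappa\log2H)$ calls per round, made to $O(\kappa\log T)$ copies, suffice for

$$\operatorname{Reg}(f)\le2R(T)+2H^2GD\qquad\text{for all }f\in\mathcal F.$$

The conclusion of Corollary 3.5(iii) also holds in this setting.

### 3.3 A Matching Lower Bound

**Theorem 3.7.** Let $0<\alpha\le\beta$, and let $N<\beta/\alpha$ be a positive integer. There are $c,C>0$, depending only on $\alpha,\beta,N$, with the following property. For every $T\ge2$ and every black-box booster making at most $N$ calls per round, there exist

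- a fixed sequence of quadratic losses on $\mathcal Y=[-2,2]^2$ satisfying Assumption 3.1 with $H=1$ and $G=4\beta$,
- a class $\mathcal F=\{f\}$, and
- an adaptive weak learner for $\mathcal Q_\alpha$ with $R(n)\le C\log T$ for all $n$,

such that $\operatorname{Reg}(f)\ge cT-C$.

The proof is in Appendix A.3. The instance also satisfies Assumption 3.3. Thus $\lceil\kappa\rceil$ is exactly the number of calls per round needed to guarantee sublinear regret under that assumption.

## 4 Boosting for Controlling Dynamical Systems

Consider a known system $s_{t+1}=As_t+Cy_t+w_t$ with controls $y_t\in\mathcal Y$, where $A$ has spectral radius less than one. The disturbances are bounded and fixed in advance. The example $x_t$ is a function of past disturbances, and policy $f$ plays $f(x_t)$.

The costs, also fixed in advance, have the form $c_t(s_t)+c_t'(y_t)$. We assume that $c_t$ is convex and $\beta_1$-smooth, and that $c_t'$ is $\alpha$-strongly convex and $\beta_2$-smooth with $\alpha>0$. Their gradients are bounded on bounded sets, uniformly in $t$. Put $\Psi_j=A^{j-1}C$.

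**Corollary 4.1.** Take a memoryless oblivious weak learner for $\mathcal Q_\alpha$, with $G$ a sufficiently large constant depending on the system and costs. With

$$\Big\lceil\frac{\beta_2+\beta_1\sum_{j\ge1}\|\Psi_j\|^2}{\alpha}\Big\rceil+2$$

calls per round, the expected policy regret against $\mathcal F$ is $O(1+R(T)\log T)$.

*Proof.* Let $s_t^0$ be the state under zero control, and define

$$\ell_t(\mathbf y_t)=c_t\Big(s_t^0+\sum_{1\le j<\min(H,t)}\Psi_jy_{t-j}\Big)+c_t'(y_t).$$

The norms $\|\Psi_j\|$ decay geometrically. So for some $H=O(\log T)$, the sum $L$ is within $O(1)$ of the true total cost for every control sequence.

The function $L$ is $\alpha$-strongly convex, and its partial gradients are bounded independently of $T$. It is smooth in each $y_s$ with constant $\beta_2+\beta_1\sum_j\|\Psi_j\|^2$. By Young's convolution inequality, it is jointly smooth with constant $\beta_2+\beta_1(\sum_j\|\Psi_j\|)^2$. Apply Corollary 3.5(ii). ∎

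Slow dynamics can reduce the number of calls. For scalars $A=1-\epsilon$ and $C=\epsilon$ with $\epsilon\in(0,1)$, we have $\sum_j\Psi_j=1$ but $\sum_j\Psi_j^2=\epsilon/(2-\epsilon)$. The system itself averages the sampling errors of different rounds.

## 5 Conclusions

For smooth, strongly convex losses and weak learners for quadratic losses, the number of calls per round need not grow with the horizon. The condition number is the threshold between linear and sublinear regret.

Two questions remain. We do not know whether oblivious weak learners require order $\log T$ stored copies. Nor do we know whether $\lceil\kappa\rceil$ adaptive learners can give regret exactly $R(T)$.

## A Appendix

### A.1 Proof of Theorem 3.4

**The schedule.** Steps 1–2 of one job and step 3 of another take at most $2m(2H-1)+m\le4Hm\le KB$ calls. Since $B\ge H$, job $b$ needs only losses and predictions from blocks $b-1$, $b$ and $b+1$.

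The copies used in block $b$ are updated during block $b+3$. This happens after steps 1–2 of job $b+1$, the last job that needs their old state, and before they are used again in block $b+4$. So the schedule is feasible.

We may therefore regard the whole array $(a_t^i)$ as drawn, whether or not its entries are requested. Its entries in block $b$ depend only on the weak learners' randomness and on jobs numbered at most $b-4$. The array does not depend on the draws made for prediction. Jobs unfinished at time $T$ do not affect it, and we complete them in the analysis.

**Notation.** Regard $a^i$ and $f$ as points of $\mathcal Y^T$. For a distribution $\mu$ on stages, put

$$\bar\mu=\sum_i\mu(i)a^i,\qquad V(\mu)=\sum_i\mu(i)\|a^i-\bar\mu\|^2\le D^2T.$$

Fix the array. Suppose each $y_t$ averages $n$ independent draws from $\mu$, independently over $t$. Replace the $y_t$ by their means one at a time, using smoothness in that coordinate. This gives

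$$\mathbb EL(y)\le L(\bar\mu)+\frac\beta{2n}V(\mu).\tag{A.1}$$

For the analysis only, run steps 1–2 on all of $[T]$ and for every level, with new independent draws. Call the results $\tilde z^{l,j}$, and let $\tilde{\mathbb E}$ average over these draws with the array fixed. Then $\tilde{\mathbb E}\tilde z^{l,j}=\bar\mu_{l,j}$. Define

$$\tilde q^{l,j}(a)=\nabla L(\tilde z^{l,j-1})\cdot(a-\tilde z^{l,j-1})+\tfrac\alpha2\|a-\tilde z^{l,j-1}\|^2,$$

$$\rho_{l,j}=\tilde{\mathbb E}\big[\tilde q^{l,j}(a^{l,j})-\tilde q^{l,j}(f)\big].$$

Write $R_0=R(\lceil T/(4B)\rceil)$.

**Step 1: the regret of a stage.** We claim that

$$\mathbb E\rho_{l,j}\le4BR_0/p_l.\tag{A.2}$$

Let $S$ be the sum of $q_s^{l,j}(a_s^{l,j})-q_s^{l,j}(f_s)$ over the jobs that train level $l$. Condition on all job draws and on the randomness of all stages lexicographically before $(l,j)$.

This fixes the training sequences of the four copies of $(l,j)$ and leaves their own randomness untouched. Each sequence has length at most $\lceil T/(4B)\rceil$. For a sampled round $s$, the variable $a_s^{l,j}$ has the law of the copy's prediction at the corresponding step of its sequence. Hence (2.1) gives $\mathbb ES\le4R_0$.

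Now write $\rho_{l,j}=\sum_s\rho_{l,j,s}$ by separating the coordinates of $\tilde q^{l,j}$. The array entries in blocks up to $b+1$ are independent of the draws of job $b$. Conditionally on these entries, job $b$ contributes to $S$ an expected amount

$$\frac{p_l}B\sum_{s\in\text{block }b}\rho_{l,j,s}.$$

So $\mathbb ES=(p_l/B)\,\mathbb E\rho_{l,j}$, which proves (A.2).

**Step 2: one level.** Let $c=\alpha/2-\delta/4>0$ and $\theta=(1-\eta)^m\le e^{-5/2}<1/8$. Put $V_l=V(\mu_l)$ and

$$P_l=L(\bar\mu_l)-L(f)+cV_l.$$

Fix $(l,j)$ and abbreviate $z=\tilde z^{l,j-1}$, $a=a^{l,j}$ and $q=\tilde q^{l,j}$. Since $\bar\beta\eta/2=\delta/4$, joint smoothness gives

$$L(\tilde z^{l,j})\le L(z)+\eta q(a)-c\eta\|a-z\|^2.$$

Strong convexity gives $q(f)\le L(f)-L(z)$. The variance formula for a mixture and Jensen's inequality give

$$\begin{aligned}
V(\mu_{l,j})&=(1-\eta)V(\mu_{l,j-1})+\eta(1-\eta)\|a-\bar\mu_{l,j-1}\|^2\\
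&\le(1-\eta)V(\mu_{l,j-1})+\eta\,\tilde{\mathbb E}\|a-z\|^2.
\end{aligned}$$

Consequently $\Phi_j=\tilde{\mathbb E}L(\tilde z^{l,j})-L(f)+cV(\mu_{l,j})$ satisfies

$$\Phi_j\le(1-\eta)\Phi_{j-1}+\eta\rho_{l,j}.$$

Convexity gives $P_l\le\Phi_m$. By (A.1) and $\beta/(2m)\le\delta/4$, we have $\Phi_0\le P_{l-1}+\frac\delta4V_{l-1}$. Therefore

$$P_l\le\theta\Big(P_{l-1}+\frac\delta4V_{l-1}\Big)+\rho_l,\qquad\rho_l:=\sum_{j=1}^m\eta(1-\eta)^{m-j}\rho_{l,j}.\tag{A.3}$$

By (A.2), $\mathbb E\rho_l\le4BR_0/p_l$.

**Step 3: combining the levels.** Unroll (A.3), noting that $V_0=0$, and average with the weights $\omega_l$. Because $4\theta\le1/2$ and $\omega_l\le4^{l-J}$,

$$\sum_{l>k}\omega_l\theta^{l-k}\le\omega_k\quad(k\in[J]),\qquad\sum_l\omega_l\theta^l\le4^{-J}\le\frac1T.$$

The first inequality shows that $V_k$ receives total weight at most $\frac\delta4\omega_k$. It also shows that $\rho_k$ receives a deterministic weight between $0$ and $2\omega_k$. Since $P_0\le GDT$,

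$$\mathbb E\sum_l\omega_l\Big(P_l-\frac\delta4V_l\Big)\le GD+\sum_{k=1}^J2\cdot4^{k-J}\,\frac{4BR_0}{2^{k-J-1}}\le GD+32BR_0.\tag{A.4}$$

Let $Q(\mu)=L(\bar\mu)+\frac{\alpha-\delta}2V(\mu)$, so that $P_l-\frac\delta4V_l=Q(\mu_l)-L(f)$. The function $Q$ is convex, because

$$Q(\mu)=\Big[L(\bar\mu)-\frac{\alpha-\delta}2\|\bar\mu\|^2\Big]+\frac{\alpha-\delta}2\sum_i\mu(i)\|a^i\|^2.$$

Hence (A.4) gives $\mathbb EQ(\nu)-L(f)\le GD+32BR_0$. Finally, (A.1) applied to the played sequence gives

$$\mathbb EL(y)\le\mathbb EQ(\nu)+\frac12\Big(\frac\beta N+\delta-\alpha\Big)_+D^2T.\qquad∎$$

### A.2 Proof of Corollary 3.6

Strong convexity and the gradient bound imply $\alpha D\le2G$.

**The total loss.** Append $H-1$ copies of $\ell_T$, with all predictions after time $T$ fixed at $y^\circ$, and merge them into the loss of round $T$. Every $y_s$ now appears in exactly $H$ of the summands. The new total satisfies the conditions on $L$ in Assumption 3.3, with $(H\alpha,H\beta,H\beta,HG)$ in place of $(\alpha,\beta,\bar\beta,G)$. The regret changes by at most $H^2GD/2$.

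**A memoryless learner.** Suppose we are given memoryless quadratic losses $q_i$ with curvature $H\alpha$ and gradient parameter $HG$. At step $i$, pass to the given weak learner the loss

$$\frac1H\sum_{j=0}^{H-1}q_{i-j}(u_{i-j}),$$

which belongs to $\mathcal Q_\alpha$. For nonpositive indices use any admissible quadratic; those terms cancel in the regret.

After $n$ steps, at most $H(H-1)/2$ pieces $\frac1Hq_i$ have not been passed. Each contributes at most $GD+\alpha D^2/2\le2GD$ to the regret. We thus obtain a memoryless oblivious learner with regret at most $R(n)+H^2GD$.

Corollary 3.5(iii) now gives the last claim. Corollary 3.5(i) gives predictions $y^0$, using $O(\kappa)$ calls per round and $O(\kappa\log T)$ copies. Their regret on the original losses is

$$\Delta_0\le32H\big(R(T)+2H^2GD\big).$$

**Removing the factor $H$.** Apply the recursion of [1, Algorithm 2] with fresh copies, starting from $y^0$. That is, set $y^i=y^{i-1}+(a^i-y^{i-1})/\kappa$, and give copy $i$ the loss

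$$q_t^i(\mathbf u)=\nabla\ell_t(\mathbf y_t^{i-1})\cdot(\mathbf u-\mathbf y_t^{i-1})+\tfrac\alpha2\|\mathbf u-\mathbf y_t^{i-1}\|^2.$$

Assumption 3.1 gives

$$\ell_t(\mathbf y_t^i)\le\ell_t(\mathbf y_t^{i-1})+q_t^i(\mathbf a_t^i)/\kappa,\qquad q_t^i(\mathbf f_t)\le\ell_t(\mathbf f_t)-\ell_t(\mathbf y_t^{i-1}).$$

The losses of copy $i$ are independent of its randomness. So the regret $\Delta_i$ of $y^i$ satisfies $\Delta_i\le(1-1/\kappa)\Delta_{i-1}+R(T)/\kappa$. After $\lceil\kappa\ln(32H)\rceil$ stages, it is at most $2R(T)+2H^2GD$. ∎

### A.3 Proof of Theorem 3.7

The comparator will have a small hidden component in the direction of low curvature. This lets the weak learner add noise of almost the same size in the direction of high curvature.

**An estimation bound.** For an integer $k\ge2$, let $\varphi_k$ be the density proportional to $(1-u^2)^k$ on $[-1,1]$. Its variance and Fisher information are

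$$\sigma_k^2=\frac1{2k+3},\qquad I_k=\frac{k(2k+1)}{k-1}.$$

We use the van Trees inequality [10] in the following form. Let $\vartheta\sim\varphi_2$, and observe $\vartheta+\xi_1,\dots,\vartheta+\xi_N$, where the $\xi_i\sim\varphi_k$ are independent of each other and of $\vartheta$. Then every estimator of $\vartheta$ has mean squared error at least $1/(NI_k+I_2)$, where $I_2=10$.

As $k\to\infty$, we have $\sigma_k^2(NI_k+10)\to N<\beta/\alpha$. We can therefore fix $k$, write $\sigma=\sigma_k$, and choose $r\in(\sigma,1)$ such that

$$c:=\frac\beta{2(NI_k+10)}-\frac{\alpha r^2}2>0.$$

**The instance.** Let $x_t=t$. Independently draw $\vartheta_t\sim\varphi_2$ and uniform signs $\zeta_t$, and put

$$f(t)=(\vartheta_t,r\zeta_t),\qquad\ell_t(y)=\frac\beta2(y_1-\vartheta_t)^2+\frac\alpha2y_2^2.$$

The comparator pays $\alpha r^2/2$ per round.

**The weak learner.** Up to an additive constant, a loss in $\mathcal Q_\alpha$ is $\frac\alpha2$ times the squared distance to a target. Let $p$ denote the second coordinate of the target. Then $|p|\le P:=2+G/\alpha$. Fix $\tau>0$ so small that

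$$4\tau P^2\le1,\qquad2\tau PN\le1,\qquad r^2\big(1-(2\tau PN)^2\big)(1-4\tau P^2)\ge\sigma^2.\tag{A.5}$$

On example $x$, a copy predicts $(\vartheta_x+\xi,\;rM)$, where:

- $M=\tanh(2\tau r\sum p)$, the sum running over its previous updates on $x$;
- $\xi$ is a fresh draw from $\varphi_k$ if there have been fewer than $N$ such updates, and $\xi=0$ otherwise.

Let $v\in\{\sigma^2,0\}$ be the variance of $\xi$. Averaged over $\xi$, the regret of this step is $\frac\alpha2d$, where

$$d=v+(rM-p)^2-(r\zeta_x-p)^2=v-r^2(1-M^2)+2rp(\zeta_x-M)\le1+4P.$$

The copy keeps the sum $X$ of these numbers over its updates. As soon as $X>X_0:=\tau^{-1}\ln(NT^2)$, it *switches* and predicts $f$ forever. Its expected regret against any adaptive adversary is therefore at most $\frac\alpha2(X_0+1+4P)=O(\log T)$. This holds for every value of $(\vartheta,\zeta)$.

**A switch is unlikely.** Consider an ideal interaction in which copies never switch. It is independent of $\zeta$. Condition on it, and take the update sequence of one copy. We show by induction that $\mathbb E_\zeta e^{\tau X}\le1$ after each update.

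Before an update on $x$, tilt the uniform law of $\zeta$ by $e^{\tau X}$. The tilted law is a product measure under which $\zeta_x$ has mean $M$. We have $|2\tau rp(\zeta_x-M)|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence the tilted expectation of $e^{\tau d}$ is at most

$$\exp\Big(\tau\big[v-r^2(1-M^2)(1-4\tau P^2)\big]\Big).$$

If $v=0$, this is at most one. If $v=\sigma^2$, then $|M|\le2\tau PN$, and it is at most one by (A.5). This completes the induction.

There are at most $NT$ updates in total. By Markov's inequality and a union bound, some $X$ exceeds $X_0$ with probability at most $NTe^{-\tau X_0}=1/T$. Outside this event the real and ideal interactions coincide.

**The booster's loss.** In the ideal interaction, the booster's information about $\vartheta_t$ before it plays $y_t$ consists of at most $N$ samples $\vartheta_t+\xi$. All of them are noisy, since no copy can have received $N$ updates on $x_t$ before a call in round $t$. By the van Trees inequality, the expected regret in each round is at least $c$.

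Losses lie in $[0,9\beta/2+2\alpha]$. The expected regret in the real interaction is thus at least $cT-(9\beta/2+2\alpha)$. Some fixed value of $(\vartheta,\zeta)$ attains this bound. ∎
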